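# Repairing Gaussian Process Priors: An Exact Criterion for Universal Consistency on Compact Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression on a metric space is consistent along every recurrently dense design if the unknown function, less the prior mean, lies in the reproducing kernel Hilbert space (RKHS). We determine when a small change of the prior extends this to all continuous functions. We assume a compact domain, a GP with continuous paths, non-adaptive designs, and Gaussian noise with known, possibly unequal variances.

Suppose that every non-negative continuous function is a uniform limit of non-negative RKHS functions vanishing on its zero set. Then, for every $\eta>0$, some log-concave prior with density at most $1+\eta$ relative to the GP is consistent in supremum norm at every continuous function, along every recurrently dense design. If the condition fails, no prior with a density in $L^p$, $p>1$, has this property. For isotropic kernels on a cube with positive, bounded, non-increasing spectral density $S$, the condition reads $\int_1^\infty r^{-2}\log S(r)\,dr>-\infty$. For these kernels it remains necessary for arbitrary absolutely continuous priors and constant noise variance. We also show that no hyperprior on the squared exponential kernel gives consistency for all continuous functions and all such designs.

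**Keywords:** Gaussian process, regression, posterior consistency, log-concave measure, reproducing kernel Hilbert space

## 1. Introduction

GP regression estimates a function by conditioning a Gaussian prior on noisy evaluations. Most consistency results for it require the sampling points to be spread with some regularity. Koepernik and Pfaff (2021) need only that the points are *recurrently dense*, meaning that every non-empty open set is sampled infinitely often. In return, they assume that the unknown function differs from the prior mean by an element of the RKHS.

They suggest two ways to remove this assumption. The first is a conjecture that their result holds on the whole support of the prior, which for the usual kernels consists of all continuous functions. The second is to randomize a kernel parameter, following Shi and Choi (2011). The conjecture already fails for differentiable Matérn priors, for an elementary reason (Proposition 7). This leaves the question of whether the failure can be removed by a slight change of the prior, or is shared by every prior with the same almost sure properties.

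We show that both cases occur, and we identify the dividing line. A Matérn prior becomes consistent at every continuous function, along every recurrently dense design, once an arbitrarily small fraction of its mass is discarded. The remaining measure can be taken log-concave. A squared exponential prior also has full support, but neither a reweighting nor a hyperprior makes it consistent in this sense. The deciding property is whether the RKHS contains enough non-negative functions of small support.

Section 2 fixes the model, Section 3 states the results, and Section 4 relates them to earlier work. Sections 5 and 6 give the proofs, and Section 7 lists open questions. Appendix A collects the classical results that we use.

## 2. Setup and Model

Let $T$ be a non-empty compact metric space, and let $C(T)$ be the space of continuous real functions on $T$ with supremum norm $\|\cdot\|$. Let $\gamma=\mathcal{GP}(m,K)$ be the law on $C(T)$ of a GP with continuous paths, and let $H\subset C(T)$ be its RKHS. We write $\nu(f)=\int f\,d\nu$.

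A *design* is a deterministic sequence $(t_l,\sigma_l)$ in $T\times(0,\infty)$. We observe
$$Y_l=f_0(t_l)+\sigma_l\zeta_l,\qquad l\in\mathbb N,$$
where $f_0\in C(T)$ and the $\zeta_l$ are independent standard normal variables. A Borel prior $\Pi$ on $C(T)$ has the posterior
$$\Pi_n(df)\propto\exp\Big(-\frac12\sum_{l\le n}\sigma_l^{-2}(Y_l-f(t_l))^2\Big)\Pi(df).$$
Put $\mu_n=\sum_{l\le n}\sigma_l^{-2}\delta_{t_l}$.

**Definition 1** *A design is* recurrently dense *if $\mu_n(O)\to\infty$ for every non-empty open $O\subset T$. A prior is* consistent at $f_0$ *along a design if $\mathbb E\,\Pi_n(\|f-f_0\|>\varepsilon)\to0$ for every $\varepsilon>0$. It is* universally consistent *if this holds for every $f_0\in C(T)$ and every recurrently dense design.*

**Remark 2** Koepernik and Pfaff take $\sigma_l^2=\sigma^2(t_l)$ for a continuous $\sigma^2\colon T\to(0,\infty)$. We then say that the design *has variance function $\sigma^2$*. For such designs, our notions of recurrent denseness and posterior consistency agree with theirs. Random designs that are independent of the noise and almost surely recurrently dense are covered by conditioning.

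## 3. Statement of Main Results

**Definition 3** *The kernel $K$ is* local *if every $\psi\in C(T)$ is a uniform limit of functions in $H$ that vanish on $\{\psi=0\}$. It is* positively local *if every non-negative $\psi\in C(T)$ is a uniform limit of non-negative functions in $H$ that vanish on $\{\psi=0\}$.*

Splitting $\psi$ into its positive and negative parts shows that positively local kernels are local. The converse holds if $H$ is closed under squaring, as one sees by approximating $\sqrt\psi$.

On a compact manifold or a compact subset of $\mathbb R^d$, a kernel is positively local whenever $H$ contains the smooth functions. This includes all Matérn kernels, whose RKHSs are Sobolev spaces (for manifolds, see Borovitskiy et al., 2020).

**Theorem 4** *The following are equivalent.*

*(i) $K$ is positively local.*

*(ii) For every $\eta>0$, there is a log-concave, universally consistent prior $\Pi$ with $\Pi\le(1+\eta)\gamma$.*

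*(iii) Some universally consistent prior has a density in $L^p(\gamma)$ for some $p>1$.*

The prior in (ii) can be drawn from $\gamma$ by rejection sampling, with acceptance probability $1/(1+\eta)$. The proof that (iii) implies (i) chooses the noise variances as part of the design. The next lower bound works with any prescribed variance function and needs no integrability.

**Theorem 5** *Suppose that either*

*(a) $K$ is not local and $\Pi\ll\gamma$, or*

*(b) $T=[0,1]^d$ and $\Pi$ is concentrated on a Borel set of real-analytic functions.*

*Then, for every continuous $\sigma^2>0$, there are a recurrently dense design with variance function $\sigma^2$ and an $f_0\in C(T)$ at which $\Pi$ is inconsistent along that design.*

Up to scaling, the centred squared exponential GP is the entire function $e^{-|t|^2/2}\sum_\alpha\zeta_\alpha t^\alpha/\sqrt{\alpha!}$. Case (b) therefore covers every hyperprior on its amplitude and length scales.

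For the following kernels, the two notions of locality coincide and reduce to an integral test.

**Proposition 6** *Let $T=[0,1]^d$ and $K(s,t)=\int_{\mathbb R^d}e^{i\langle\xi,s-t\rangle}S(|\xi|)\,d\xi$, where $S$ is positive, bounded and non-increasing. Then $\gamma$ has support $C(T)$. If*
$$\int_1^\infty\frac{\log S(r)}{r^2}\,dr>-\infty,\tag{1}$$
*then $K$ is positively local. Otherwise, $K$ is not local.*

For example, let $S(r)=\exp(-r/(\log r)^\beta)$ for large $r$. If $\beta>1$, an arbitrarily small change makes $\gamma$ universally consistent. If $\beta\le1$, every prior $\Pi\ll\gamma$ fails, even with constant noise variance.

Finally, some change of the prior is needed in general.

**Proposition 7** *In the setting of Proposition 6, suppose that $\int|\xi|^2S(|\xi|)\,d\xi<\infty$. Then the conclusion of Theorem 5 holds for $\Pi=\gamma$.*

## 4. Comparison with Prior Work

Koepernik and Pfaff (2021, Theorem 8) prove that $\gamma$ is consistent on $m+H$ under Dudley's entropy condition. Choi and Schervish (2007) work with weaker topologies and differentiable functions. Vollmer (2013) obtains consistency in supremum norm on the support of the prior in a Hölder space, under assumptions on how the sampling points are distributed. The martingale argument of Doob (1949) applies to any prior, but leaves an exceptional null set that depends on the design. The search for priors without exceptional sets goes back to the tail-free priors of Freedman (1963). In Theorem 4, such a prior must also be log-concave and dominated by a prescribed Gaussian measure.

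For noiseless data, Vazquez and Bect (2010) relate convergence at all continuous functions to bounded Lebesgue constants through the Banach–Steinhaus theorem. Proposition 7 is a simple application of that idea. Bounded Lebesgue constants are known for certain Sobolev kernels and quasi-uniform points (Hangelbroek et al., 2010; Ehring et al., 2025). Our designs may be arbitrarily unbalanced.

Vazquez and Bect also study the *no-empty-ball* property, which says that the values of the GP on a closed set never determine its value at a point outside. They show that Matérn kernels have it and that the squared exponential kernel does not. Locality is a strengthening of this property, and Theorem 5 builds on their observation.

The proof of sufficiency adapts the truncation method for maximum principles (Stampacchia, 1965) to posterior means. The harmonic analysis behind (1) is due to Ingham (1934) and Beurling (see Koosis, 1988).

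## 5. Sufficiency of Positive Locality

We prove that (i) implies (ii) in Theorem 4. The prior will be the law of $X+U$. Here $X$ is the GP conditioned to lie in a compact set, and $U\in H$ is the limit of a Gaussian chain conditioned to vary slowly at each scale. Under the prior, $U$ is tiny. Under the posterior, it absorbs the part of $f_0$ that $X$ cannot fit, and its constraints enforce a maximum principle.

### 5.1 A Variational Inequality for Posterior Means

Let $\pi$ be a log-concave probability measure with compact support in $C(T)$, and let $P\subset\mathbb R^D$ be compact and convex with non-empty interior. Let $L\colon C(T)\times\mathbb R^D\to\mathbb R^n$ and $\Gamma\colon\mathbb R^D\to\mathbb R^D$ be continuous linear maps. Put
$$W_y(x,c)=\tfrac12|y-L(x,c)|^2+\tfrac12|\Gamma c|^2,\qquad Q_y(dx,dc)\propto e^{-W_y(x,c)}1_P(c)\,\pi(dx)\,dc.$$
Let $Y\sim\mathcal N(y_0,I)$ and, given $Y$, let $Z=(X,c)\sim Q_Y$. We write $\partial_b$ for the derivative in $c$ in the direction $b$.

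**Lemma 8** *Under the joint law of $(Y,Z)$, the following hold.*

*(i) $\operatorname{Var}(\langle\alpha,LZ\rangle+\langle\beta,\Gamma c\rangle)\le2(|\alpha|^2+|\beta|^2)$ for all $\alpha,\beta$.*

*(ii) If $\mathbb P(c+b\notin P)\le p\le1/4$, then $\partial_bW_{y_0}(\mathbb EZ)\ge-8\sqrt p$.*

**Proof** Write $\mathbb E_y$ for expectation under $Q_y$.

(i) By Fact A.2, the covariance of $(LZ,\Gamma c)$ under $Q_y$ is at most the identity. Let $\ell$ be the linear form in question and $s^2=|\alpha|^2+|\beta|^2$. Its conditional variance is at most $s^2$. The gradient of $y\mapsto\mathbb E_y\ell$ is $\operatorname{Cov}_y(LZ,\ell)$, which has norm at most $s$. By Fact A.3, the conditional mean also has variance at most $s^2$.

(ii) For $\tau\in[0,1]$, let $P^\tau=\{c\in P:c+\tau b\in P\}$, and put $\Phi(y)=-\log Q_y(c\in P^1)$. This is finite because the measures $Q_y$ are mutually equivalent. Since $P^\tau\supset(1-\tau)P+\tau P^1$, log-concavity gives $Q_y(c\in P^\tau)\ge e^{-\tau\Phi(y)}$. Translation invariance of Lebesgue measure gives
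$$\mathbb E_y\big[1_{P^\tau}(c)\,e^{W_y(X,c)-W_y(X,c+\tau b)}\big]\le1.$$
Expanding at $\tau=0$ yields $\mathbb E_y\,\partial_bW_y(Z)\ge-\Phi(y)$. As $\partial_bW_y(z)$ is affine in $(y,z)$, it remains to show that $\mathbb E\Phi(Y)\le8\sqrt p$.

Tilting $Q_y$ by $e^{\langle\theta,LZ\rangle}$ gives $Q_{y+\theta}$. The covariance bound therefore implies
$$\mathbb E_ye^{\langle\theta,LZ-\mathbb E_yLZ\rangle}\le e^{|\theta|^2/2}.$$
Take $\theta=\mathbb E_y[LZ\mid c\in P^1]-\mathbb E_yLZ=-\nabla\Phi(y)$. Restricting to $\{c\in P^1\}$ and applying Jensen's inequality gives $|\nabla\Phi|^2\le2\Phi$. Thus $\sqrt\Phi$ is $2^{-1/2}$-Lipschitz.

By Markov's inequality, the event $\{Q_Y(c\notin P^1)>1/2\}$ has probability at most $2p\le1/2$. Outside this event, $\Phi(Y)\le2Q_Y(c\notin P^1)\le1$. Fact A.3 gives $\mathbb P(\sqrt{\Phi(Y)}>1+r)\le e^{-r^2}$, so $\mathbb E\Phi(Y)^2\le24$. By Cauchy–Schwarz, $\mathbb E\Phi(Y)\le2p+\sqrt{48p}\le8\sqrt p$. ∎

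### 5.2 Construction of the Prior

Assume that $K$ is positively local. Put $\varepsilon_k=2^{-k}$ and $B_k=10^k$. We construct finite index sets $G_0\subset G_1\subset\cdots$, functions $\varphi_j\in H$ with $0\le\varphi_j\le2$, and compact symmetric polytopes $P_k\subset\mathbb R^{G_k}$. Write
$$O_j=\{\varphi_j>0\},\qquad F(c)=\sum_jc(j)\varphi_j.$$
Start with $G_0=\varnothing$ and $P_0=\{0\}$. Given level $k-1$, put
$$R_k=3+\max_{c\in P_{k-1}}|c|_\infty,\qquad\theta_k=\frac{\varepsilon_k}{8(B_k+|G_{k-1}|R_k)}.$$
Apply positive locality to a sufficiently fine continuous partition of unity. This gives finitely many non-zero, non-negative functions $\varphi_i\in H$, indexed by a new set $I_k$, such that

- $\|\sum_{i\in I_k}\varphi_i-1\|\le\theta_k$;
- each $O_i$ has diameter at most $4^{-k}$;
- each $\varphi_j$ with $j\in G_{k-1}$ oscillates by at most $\theta_k$ on each $O_i$.

Let $G_k=G_{k-1}\cup I_k$ and $q_k=|I_k|$. Call $i,i'\in I_k$ *adjacent* if $O_i\cap O_{i'}\ne\varnothing$. Let $A_k$ be the matrix with entries $a_{ij}=\sup_{O_i}\varphi_j\in[0,2]$, for $i\in I_k$ and $j\in G_{k-1}$. On $\mathbb R^{G_k}$ we use the linear coordinates
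$$w=w(c)=c|_{G_{k-1}},\qquad v=v(c)=c|_{I_k}+A_kw(c).$$
Define $P_k$ by the constraints
$$|v|_\infty\le B_k,\qquad|w|_\infty\le R_k,\qquad|v(i)-v(i')|\le\varepsilon_k\ \text{ for adjacent }i,i'.$$

With $\tilde\varphi_j=\varphi_j-\sum_{i\in I_k}a_{ij}\varphi_i$, we have
$$F(c)=\sum_{i\in I_k}v(i)\varphi_i+\sum_{j\in G_{k-1}}w(j)\tilde\varphi_j,\qquad\|\tilde\varphi_j\|\le4\theta_k.\tag{2}$$
For $i\in I_k$ and $t\in O_i$, the choice of $\theta_k$ then gives
$$|F(c)(t)-v(c)(i)|\le2\varepsilon_k\qquad(c\in P_k),\tag{3}$$
$$|F(c)(t)-(A_kc)(i)|\le\varepsilon_k/8\qquad(c\in P_{k-1}).\tag{4}$$
Combining (4) with (3) at level $k-1$, we obtain, for $c\in P_{k-1}$ and adjacent $i,i'$,
$$|A_kc|_\infty\le B_{k-1}+2,\qquad|(A_kc)(i)-(A_kc)(i')|\le\varepsilon_k/4.\tag{5}$$

Fix $\eta'\in(0,1)$ with $(1+\eta')(1-\eta')^{-2}\le1+\eta$. Let $X\sim\gamma$, and let $\hat h$, $h\in H$, be the Gaussian variables of Fact A.4. Choose a compact convex set $\mathcal K\subset C(T)$ and numbers $s_j\ge\|\varphi_j\|_H$ such that
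$$\mathcal E_1=\{X\in\mathcal K,\ |\hat\varphi_j|\le s_j\text{ for all }j\}$$
has probability at least $1-\eta'$.

Independently of $X$, define a chain $c_k\in\mathbb R^{G_k}$, with $c_0=0$, through independent innovations
$$u_k=v(c_k)-A_kc_{k-1}\sim\mathcal N(0,\Lambda_k^{-1}I),\qquad u_k'=w(c_k)-c_{k-1}\sim\mathcal N(0,\lambda_k^{-1}I).$$
Let $a_k$ be the minimum of $1$ and the positive entries of $A_k$. Starting from $M_0=0$, choose the precisions recursively so that
$$\begin{aligned}\lambda_k&\ge M_{k-1}+2q_k(q_k+1)+2^{23}|G_k|\varepsilon_k^{-6},\\ \Lambda_k&=\frac{16(1+2R_k)\lambda_k}{a_k\varepsilon_k},\qquad M_k=2B_k\Lambda_k+3.\end{aligned}\tag{6}$$

Extending $c_{k-1}$ by zero, we have $c_k-c_{k-1}=(u_k',\,u_k-A_ku_k')$. Put $\Delta_k=\sum_js_j|c_k(j)-c_{k-1}(j)|$ and $\Psi(x)=e^{x+x^2/2}$. At each stage, we take $\lambda_k$ so large that also
$$\mathbb P\big(|(u_k,u_k')|_\infty>\varepsilon_k/4\big)\le2^{-k}\eta',\qquad\mathbb E\Psi(2^k\Delta_k)\le1+\eta'.$$
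By (5) and induction, the first bound shows that $\mathcal E_2=\{c_k\in P_k\text{ for all }k\}$ has probability at least $1-\eta'$. By convexity, the second shows that $\Delta=\sum_k\Delta_k$ satisfies $\mathbb E\Psi(\Delta)\le1+\eta'$. In particular, $U=\lim_kF(c_k)$ exists in $H$ almost surely.

Let $\Pi$ be the law of $X+U$ given $\mathcal E_1\cap\mathcal E_2$.

**Lemma 9** *The prior $\Pi$ is log-concave, and $\Pi\le(1+\eta)\gamma$.*

**Proof** The prior is a linear image of a Gaussian measure conditioned on a closed convex set, so Fact A.1 applies.

Fix a realization of the chain, with $U=h$. Then $\|h\|_H\le\Delta$, and $|\hat h|\le\Delta$ almost surely on $\mathcal E_1$. For Borel $A$, Fact A.4 gives
$$\gamma(A)=\mathbb E\big[1_A(X+h)e^{-\hat h-\|h\|_H^2/2}\big]\ge\Psi(\Delta)^{-1}\,\mathbb P(X+h\in A,\ \mathcal E_1).$$
Multiplying by $\Psi(\Delta)$ and averaging over the chain gives $\Pi(A)\le(1-\eta')^{-2}(1+\eta')\gamma(A)$. ∎

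### 5.3 Convergence of the Posterior

Let $\Pi^N$ be the law of $f=X+F(c_N)$ given $\mathcal E_1$ and $\{c_k\in P_k,\ k\le N\}$. The posterior of $(X,c_1,\dots,c_N)$ in this truncated model has the form of Section 5.1. The polytope is $P=P_1\times\dots\times P_N$, the data are $Y_l/\sigma_l$, and
$$W=\frac12\sum_{l\le n}\sigma_l^{-2}(Y_l-f(t_l))^2+\frac12\sum_{k\le N}\big(\Lambda_k|u_k|^2+\lambda_k|u_k'|^2\big).$$

Fix $f_0\in C(T)$ and a recurrently dense design. From now on, probabilities refer to data generated by $f_0$, followed by a draw from this posterior. A bar denotes expectation over both stages. By convexity, $\bar X\in\mathcal K$ and $\bar c_k\in P_k$.

Fix $\kappa>0$. Lipschitz functions are dense in $C(T)$, and $f_0-\mathcal K$ is compact. We can therefore choose $J\ge1$ with $\varepsilon_J\le\kappa$ and the following property. For each $g\in\pm(f_0-\mathcal K)$, there is a function $g^+$ with
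$$g+\kappa\le g^+\le g+2\kappa$$
whose supremum norm and Lipschitz constant are at most $2^{J-3}$. This $J$ depends on neither $n$ nor $N$.

**Proposition 10** *If $N\ge J$ and $\kappa\mu_n(\varphi_i)\ge M_J$ for all $i\in I_J$, then $\|\bar f-f_0\|\le13\kappa$.*

**Proof** Put $g=f_0-\bar X$, $h_k=F(\bar c_k)$ and $v_k=v(c_k)$. We show that $h_N\le g+13\kappa$. The lower bound follows by changing the signs of $f_0$, $Y$, $X$ and the $c_k$.

Define the residuals
$$\begin{aligned}r_N(j)&=\int(g-h_N)\varphi_j\,d\mu_n,&&j\in G_N,\\ r_{k-1}(j)&=\Lambda_k\sum_{i\in I_k}a_{ij}\bar u_k(i)+\lambda_k\bar u_k'(j),&&j\in G_{k-1},\ k\le N.\end{aligned}$$
Let $\Omega_k$ be the event that every coordinate of $(u_k,u_k')$ is within $\varepsilon_k/16$ of its mean. Lemma 8(i), Chebyshev's inequality and (6) give
$$\mathbb P(\Omega_k^c)\le\frac{512|G_k|}{\lambda_k\varepsilon_k^2}\le\Big(\frac{\varepsilon_k^2}{128}\Big)^2.\tag{7}$$
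Call a deterministic $b\in\mathbb R^{G_k}$ *admissible* if $c_k-\varepsilon_kb/16\in P_k$ almost surely on $\Omega_k$. Apply Lemma 8(ii) to this shift of $c_k$, keeping all other levels fixed. For admissible $b$, we obtain
$$\Lambda_k\langle\bar u_k,v(b)\rangle+\lambda_k\langle\bar u_k',w(b)\rangle-\langle r_k,b\rangle\le\varepsilon_k.\tag{8}$$

Call $j\in G_k$ *$k$-high* if $h_k>g^++3\varepsilon_k$ on $O_j$. We prove by downward induction that, for $J\le k\le N$,
$$r_k(j)\le\varepsilon_k-\min\{M_k,\kappa\mu_n(\varphi_j)\}\quad\text{for every $k$-high }j.\tag{9}$$
For $k=N$, this follows from $g^+\ge g+\kappa$ and $\varphi_j\ge0$.

*Step 1: consequences of (9) at level $k\ge J$.* For $i\in I_k$, put $\beta_k(i)=\sup_{O_i}g^++5\varepsilon_k$. The function $g^+$ oscillates by at most $\varepsilon_k/8$ on $O_i$, so adjacent values of $\beta_k$ differ by at most $\varepsilon_k/8$.

Let $\beta\ge\beta_k$ be any function on $I_k$ whose adjacent values differ by at most $\varepsilon_k/4$, and let $D=\{i:\bar v_k(i)>\beta(i)\}$. By (3), every $i\in D$ is $k$-high.

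We claim that $b=1_D$ is admissible. It has $v(b)=1_D$ and $w(b)=0$. Write
$$v_k=\bar v_k+A_kc_{k-1}-A_k\bar c_{k-1}+(u_k-\bar u_k).$$
On $\Omega_k$, (5) gives $v_k(i')-v_k(i)\le7\varepsilon_k/8$ for adjacent $i\in D$ and $i'\notin D$. Since $\beta\ge-B_{k-1}$, it also gives $v_k(i)\ge-3B_{k-1}-5$ for $i\in D$. Lowering $v_k$ by $\varepsilon_k/16$ on $D$ therefore violates no constraint, which proves the claim.

Now (8) and (9) yield
$$\sum_{i\in D}\Big(\Lambda_k\bar u_k(i)+\min\{M_k,\kappa\mu_n(\varphi_i)\}-1\Big)\le1.\tag{10}$$
For $\beta=\max\{\beta_k,A_k\bar c_{k-1}\}$, the set $D$ consists of those $i$ with $\bar v_k(i)>\beta_k(i)$ and $\bar u_k(i)>0$. Hence
$$\bar v_k(i)>\beta_k(i)\quad\Longrightarrow\quad\bar u_k(i)\le\frac{q_k+1}{\Lambda_k}\le\frac{\varepsilon_k}{16}.\tag{11}$$

*Step 2: from $k$ to $k-1$, for $k>J$.* Let $j$ be $(k-1)$-high, so that $h_{k-1}>g^++6\varepsilon_k$ on $O_j$. Put
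$$D_j=\{i\in I_k:a_{ij}>0\}=\{i\in I_k:O_i\cap O_j\ne\varnothing\}.$$
Suppose that $i$ lies in $D_j$ or is adjacent to an element of $D_j$. By (4) and (5), $(A_k\bar c_{k-1})(i)>\beta_k(i)$. So either $\bar u_k(i)\le0$ or (11) applies. In both cases,
$$\bar u_k(i)\le(q_k+1)/\Lambda_k\le\varepsilon_k/16.\tag{12}$$

First suppose that $\bar u_k'(j)<-1$, or that $\bar u_k(i)<-\varepsilon_k/16$ for some $i\in D_j$. Using (6), (12) and $|\bar u_k'(j)|\le2R_k$, we find in either case that
$$r_{k-1}(j)\le2q_k(q_k+1)-\lambda_k\le-M_{k-1}.$$
This gives (9) for $j$ at level $k-1$.

Otherwise, let $b$ be the $j$th unit vector of $\mathbb R^{G_k}$. The associated shift lowers $w(c_k)(j)$ by $\varepsilon_k/16$ and lowers $v_k(i)$ by at most $\varepsilon_k/8$ for $i\in D_j$. It changes no other coordinate of $(v,w)$. On $\Omega_k$, for $i\in D_j$ and $i'$ adjacent to $i$, (5) and (12) give
$$v_k(i')-v_k(i)\le\varepsilon_k/2,\qquad v_k(i)\ge-B_{k-1}-3,\qquad w(c_k)(j)\ge-R_k+1.$$
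Thus $b$ is admissible, and (8) reads $r_{k-1}(j)\le r_k(j)+\varepsilon_k$.

Every point of $O_j$ lies in some $O_i$ with $i\in D_j$. So (3), (4) and $\bar u_k(i)\ge-\varepsilon_k/16$ show that $h_k\ge h_{k-1}-3\varepsilon_k$ on $O_j$. Hence $j$ is $k$-high. Since $2\varepsilon_k=\varepsilon_{k-1}$ and $M_k\ge M_{k-1}$, the induction is complete.

*Step 3: conclusion.* Apply (10) with $k=J$ and $\beta=\beta_J$. As $|\bar u_J|_\infty\le2B_J$, each summand is at least $M_J-2B_J\Lambda_J-1=2$. So $D$ is empty, and (3) gives $h_J\le g^++8\varepsilon_J$. For $k>J$, (3), (4) and (11) give
$$h_k\le\max\{g^++8\varepsilon_k,\ h_{k-1}+3\varepsilon_k\}.$$
It follows that $h_N\le g^++11\varepsilon_J\le g+13\kappa$. ∎

**Proof of Theorem 4, (i) ⇒ (ii)** By Lemma 9, only consistency remains. We first bound $f-\bar f$ in the truncated model, for $N\ge J$.

The function $V=X+F(c_J)$ takes values in the compact convex set $\mathcal K+F(P_J)$. Cover $T$ by finitely many non-empty open sets $O$ on which every element of this set oscillates by at most $\kappa$.

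By (2), $F(c_k)-F(c_{k-1})=\sum_iu_k(i)\varphi_i+\sum_ju_k'(j)\tilde\varphi_j$. On $\Omega_k$, this is uniformly within $\varepsilon_k$ of its mean. By (7), with probability at least $1-\kappa$, the function $f-\bar f$ is therefore within $\kappa$ of $V-\bar V$. It then oscillates by at most $4\kappa$ on each $O$.

By Lemma 8(i), the centred variable $\mu_n(O)^{-1}\int_O(f-\bar f)\,d\mu_n$ has variance at most $2/\mu_n(O)$, which tends to zero. Hence, for large $n$, we have $\|f-\bar f\|\le5\kappa$ with probability at least $1-2\kappa$. Since also $\mu_n(\varphi_i)\to\infty$ for $i\in I_J$, Proposition 10 gives an $n_0$, independent of $N$, such that
$$\mathbb E\,\Pi_n^N(\|f-f_0\|>18\kappa)\le2\kappa,\qquad n\ge n_0,\ N\ge J.$$

As $N\to\infty$, $\Pi^N\to\Pi$ weakly. The likelihood is positive, bounded and continuous in $f$, so $\Pi_n^N\to\Pi_n$ weakly for every data vector. The portmanteau theorem and Fatou's lemma transfer the bound to $\Pi_n$. As $\kappa$ was arbitrary, $\Pi$ is consistent at $f_0$. ∎

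## 6. Necessity of Locality

Clearly (ii) implies (iii). Both lower bounds use the following observation. Suppose that every finite design has a finite extension with a given property. Then some recurrently dense design has infinitely many initial segments with that property. To build it, alternate such extensions with the terms of a fixed recurrently dense design.

For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation and $K\nu=\int K(\cdot,t)\,\nu(dt)\in H$. Then $\langle K\nu,h\rangle_H=\nu(h)$, and $\nu(f-m)\sim\mathcal N(0,\|K\nu\|_H^2)$ under $\gamma$. We write $\Pi_n^g$ for the posterior given the data $g(t_l)+\sigma_l\zeta_l$, $l\le n$.

**Proof of Theorem 4, (iii) ⇒ (i)** Let $\Pi$ have a density in $L^p(\gamma)$, and suppose that positive locality fails for $\psi\ge0$. Put $E=\{\psi=0\}$ and
$$\mathcal C=\{h\in H:h\ge0,\ h|_E=0\}.$$
By the Hahn–Banach theorem, there is a signed measure $\nu$ with $\nu(\psi)=-3$ and $\nu(h)\ge0$ for all $h\in\mathcal C$. Put $r=1/\|\nu\|$.

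Consider the cone of elements $K(\alpha-\chi)$, where $\alpha$ is a finitely supported non-negative measure on $T\setminus E$ and $\chi$ is a finitely supported signed measure on $E$. Its dual cone in $H$ is $\mathcal C$. By the bipolar theorem, its closure contains $K\nu$.

Take a finite design with precision measure $\mu$, and let $M>0$. Choose $\alpha$ and $\chi$ such that $\omega=\alpha-\chi-M\nu$ satisfies $\|K\omega\|_H\le1$. Append each atom $x$ of $\alpha$ to the design with precision $\alpha(\{x\})/\psi(x)$. Append each atom of $\chi$ with precision $\lambda$, to be chosen below. The extended design, of length $n$, satisfies
$$\psi\mu_n=\psi\mu+M\nu+\chi+\omega.\tag{13}$$

Draw $g\sim\Pi$, then data $Y$ from $g$, and then $f\sim\Pi_n^g$. The pairs $(f,Y)$ and $(g,Y)$ have the same law. With $p'=p/(p-1)$, the inequalities of Cauchy–Schwarz and Hölder give
$$\mathbb Ee^{\pm4\omega(f-g)}\le\|d\Pi/d\gamma\|_{L^p(\gamma)}\,e^{32p'}.$$
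At the appended atoms of $\chi$, each of the vectors $(Y_l-f(t_l))$ and $(Y_l-g(t_l))$ has law $\mathcal N(0,\lambda^{-1}I)$. For large $\lambda$, Cauchy–Schwarz thus gives $\mathbb Ee^{\pm4\chi(f-g)}\le2$. Put
$$N_\pm=\int e^{\pm(\chi+\omega)(f-g)}\,\Pi_n^g(df).$$
By Jensen and Cauchy–Schwarz, $\mathbb E[N_+N_-]\le C$ for a constant $C$ that depends only on $p$ and the $L^p$ norm of the density.

Adding $\psi$ to the data tilts the posterior:
$$\Pi_n^{g+\psi}(df)\propto e^{(\psi\mu_n)(f-g)}\,\Pi_n^g(df).$$
Let $A=\{\|f-g-\psi\|\le r\}$ and $B=\{\|f-g\|\le r\}$. We have $\nu(f-g)\le-2$ on $A$ and $\nu(f-g)\ge-1$ on $B$. On both sets, $|(\psi\mu)(f-g)|\le C_0:=\mu(\psi)(r+\|\psi\|)$.

By (13), the integral of the tilt over $A$ is at most $e^{C_0-2M}N_+$. By (13) and Cauchy–Schwarz, its integral over $B$ is at least $e^{-C_0-M}\Pi_n^g(B)^2/N_-$. Therefore
$$\mathbb E\big[\Pi_n^{g+\psi}(A)\,\Pi_n^g(B)^2\big]\le Ce^{2C_0-M}.$$
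Neither $C$ nor $C_0$ depends on $M$, so we may choose $M$ to make this at most $1/2$.

By the opening observation, some recurrently dense design has this bound for infinitely many $n$. If $\Pi$ were universally consistent, the left side would tend to $1$, by dominated convergence over $g$. ∎

**Proof of Theorem 5** We first find a closed set $E$, a function $\psi\in C(T)$ vanishing on $E$, and a signed measure $\nu$ with $\nu(\psi)=1$, such that $\nu(f)$ is $\Pi$-almost surely a measurable function of $f|_E$.

In case (a), take a $\psi$ for which locality fails, and let $E=\{\psi=0\}$. By Hahn–Banach, some $\nu$ with $\nu(\psi)=1$ annihilates $\{h\in H:h|_E=0\}$. Then $K\nu$ lies in the closed span of $\{K(\cdot,x):x\in E\}$. So $\nu(f-m)$ is an $L^2(\gamma)$-limit of linear combinations of values of $f-m$ on $E$. The claim follows since $\Pi\ll\gamma$.

In case (b), take $E=[0,1/2]^d$, $\nu=\delta_t$ with $t\notin E$, and any $\psi$ vanishing on $E$ with $\psi(t)=1$. Restriction to $E$ is injective on analytic functions. On the given Borel set, its inverse is measurable by the Lusin–Souslin theorem.

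If $E$ is empty, then $\nu(f)$ is almost surely constant. The support of $\Pi$ is then smaller than $C(T)$, and $\Pi$ is inconsistent outside it. So assume that $E\ne\varnothing$.

Continue a given finite design by sampling each point of a countable dense subset of $E$ infinitely often, with variance function $\sigma^2$. For $g\sim\Pi$, the infinite data determine $g|_E$ by the law of large numbers, and hence they determine $\nu(g)$. Martingale convergence gives
$$\Pi_n^g\big(|\nu(f-g)|>1/2\big)\to0\quad\text{in probability}.$$
Generating the data from $g+\psi$ shifts only finitely many observations. This replaces the joint law of $g$ and the data by an equivalent law. The convergence therefore also holds for $\Pi_n^{g+\psi}$. With $r=1/(3\|\nu\|)$, some finite extension thus satisfies
$$\mathbb E\,\Pi_n^{g+\psi}(\|f-g-\psi\|\le r)\le1/2.$$
By the opening observation, this holds infinitely often along a recurrently dense design with variance function $\sigma^2$. By dominated convergence, $\Pi$ is inconsistent at $g+\psi$ for some $g$. ∎

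It remains to prove the two propositions.

**Proof of Proposition 6** The space $H$ consists of the restrictions to $T$ of the continuous $h\in L^2(\mathbb R^d)$ whose Fourier transform satisfies $\int|\mathcal Fh(\xi)|^2/S(|\xi|)\,d\xi<\infty$. A measure $\nu$ on $T$ that annihilates $H$ has $\int|\mathcal F\nu(\xi)|^2S(|\xi|)\,d\xi=0$, so $\nu=0$. Hence $H$ is dense and $\gamma$ has full support.

Suppose that (1) holds. Rescaling $K$, we may assume $S\le1$. We use Ingham's convolution construction. Put $\phi(r)=-\log S(\sqrt d\,r)$ and $r_k=\inf\{r\ge1:\phi(r)\ge k\}$. Then
$$\sum_{k\ge1}\frac1{r_k}=\int_1^\infty\frac{\#\{k:r_k<r\}}{r^2}\,dr\le\int_1^\infty\frac{\phi(r)}{r^2}\,dr<\infty.$$
Let $\chi$ be the convolution of the uniform distributions on the cubes $[-e/r_k,e/r_k]^d$, $k\ge k_0$. Its support shrinks to the origin as $k_0\to\infty$. Each factor of $\mathcal F\chi(\xi)$ with $r_k\le|\xi|_\infty$ has modulus at most $1/e$. So, for $|\xi|_\infty\ge1$,
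$$|\mathcal F\chi(\xi)|\le e^{k_0-\phi(|\xi|_\infty)}\le e^{k_0}S(|\xi|).$$
Extend a given $\psi\ge0$ to a non-negative continuous function of compact support, and let $\varepsilon>0$. Then $(\psi-\varepsilon)_+*\chi$ restricts to a non-negative element of $H$. For large $k_0$, it vanishes on $\{\psi=0\}$ and is within $2\varepsilon$ of $\psi$.

Suppose that (1) fails. Let $h$ be a function on $\mathbb R^d$ as above that vanishes on a ball. For a smooth mollifier $\chi$ of small support, $h*\chi$ vanishes on a smaller concentric ball. By Cauchy–Schwarz,
$$\int_{|\xi|\ge r}|\mathcal Fh\,\mathcal F\chi|\,d\xi\le C\sqrt{S(r)}.$$
On any line through the centre of the ball, $h*\chi$ is therefore the Fourier transform of a measure with tails $O(\sqrt{S(r)})$. Fact A.5 gives $h*\chi=0$. Shrinking the mollifier gives $h=0$, so $K$ is not local. ∎

**Proof of Proposition 7** Averaged over the noise, the posterior is Gaussian with mean $m+\mathcal I_n(f_0-m)$, where $\mathcal I_n$ is a bounded linear operator on $C(T)$. A ball of Gaussian measure greater than $1/2$ contains the mean, by symmetry. Consistency at all $f_0$ would thus give $\mathcal I_ng\to g$ for all $g$, and hence $\sup_n\|\mathcal I_n\|<\infty$ by Banach–Steinhaus. It suffices to extend any finite design so that $\|\mathcal I_n\|$ exceeds a given bound.

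Add two new interior points $x$ and $x'=x+ae_1$. As all points are repeated more and more often, $\mathcal I_n$ converges to kernel interpolation at these points. Take $g$ with $\|g\|=g(x')=1$ that vanishes at the other points. Its interpolant is $k_a/\|k_a\|_H^2$, where $k_a$ is the component of $K(\cdot,x')$ orthogonal to the kernel sections at the other points.

By the moment assumption, $(K(\cdot,x')-K(\cdot,x))/a$ converges in $H$ as $a\to0$. The limit is not a finite combination of kernel sections, because $S>0$ and $\xi_1e^{i\langle\xi,x\rangle}$ is unbounded. Thus $k_a/a$ has a non-zero limit in $H$, and $\|k_a\|/\|k_a\|_H^2\to\infty$. ∎

## 7. Conclusion and Outlook

On a compact domain, positive locality decides whether the consistency theorem of Koepernik and Pfaff can be extended to all continuous functions and all recurrently dense designs by discarding a small part of the prior. Full support does not decide this, and randomizing the parameters of a squared exponential kernel does not help.

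The construction is an existence result. Its precisions grow very quickly, and we claim no useful rate. We have not treated adaptive designs or almost sure convergence. We also do not know whether a kernel can be local without being positively local. If so, it remains open whether such a prior can be repaired with a density outside every $L^p$, $p>1$, or for a fixed variance function.

## Appendix A. Classical Results

A Radon measure $Q$ is *log-concave* if $Q((1-\tau)A+\tau B)\ge Q(A)^{1-\tau}Q(B)^\tau$ for all compact $A,B$ and $\tau\in(0,1)$.

**Fact A.1** (Borell, 1974, 1975) Gaussian measures on separable Fréchet spaces are log-concave. Log-concavity is preserved by products, continuous linear images, restriction to closed convex sets, and multiplication by continuous log-concave functions. In finite dimensions, a log-concave measure has a log-concave density on the affine hull of its support.

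**Fact A.2** (Brascamp and Lieb, 1976, Theorem 4.1) If $Q$ is log-concave on a Euclidean space, then the probability measure proportional to $e^{-|z-a|^2/2}Q(dz)$ has covariance at most the identity.

**Fact A.3** (Bogachev, 1998) Let $Y\sim\mathcal N(y_0,I)$ and let $\phi$ be $s$-Lipschitz. Then $\operatorname{Var}\phi(Y)\le s^2$. If $\mathbb P(\phi(Y)\le a)\ge1/2$, then $\mathbb P(\phi(Y)>a+r)\le e^{-r^2/(2s^2)}$ for $r>0$.

**Fact A.4** (Cameron–Martin; Bogachev, 1998, Section 2.4) Let $X\sim\gamma$. The map $K(\cdot,t)\mapsto X(t)-m(t)$ extends to a linear isometry $h\mapsto\hat h$ from $H$ into $L^2(\mathbb P)$. For $h\in H$ and Borel $A$, $\gamma(A)=\mathbb E[1_A(X+h)\exp(-\hat h-\|h\|_H^2/2)]$.

**Fact A.5** (Beurling; Koosis, 1988, Chapter VII) Let $\nu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty r^{-2}\log|\nu|([r,\infty))\,dr=-\infty$. If its Fourier transform vanishes on an interval of positive length, then $\nu=0$.
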